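# The Price of Backward Induction for Dynamic Treatment Regimens Subject to Stagewise Risk Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic treatment regimens (DTRs) for chronic diseases must often keep the risk of acute adverse events below a threshold at every stage. Liu, Wang, Fu and Zeng proposed to learn such regimens by backward induction, which fixes each rule before the thresholds of earlier stages are consulted. In this paper, we ask how much value *any* procedure with this property must give up in order to control the risks. Suppose that there are $T$ stages and $m\ge2$ candidate thresholds per stage, and let $K=m^{T-1}$. For $T=2$, the worst-case ratio of the optimal value to the attainable value lies between 2 and 3.78. For every fixed $T\ge3$, it is unbounded and has exact order $\log K/\log\log K$. Our bounds agree within a factor $O(T^2)$, so the price is polynomial in the horizon. Fixing the rules in forward order costs exactly $K$. Finally, we show that the original recursion can violate its constraints under the acute risk assumption, and that its best safe tuning loses exactly a factor $T$ in the worst case.

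**Keywords:** Dynamic treatment regimens, Benefit-risk tradeoff, Acute adverse events, Backward induction, Competitive ratio.

## 1. Introduction

A dynamic treatment regimen (DTR) chooses each of a patient's treatments from the history available at the time. Most methods for learning DTRs, including A-learning (Murphy, 2003) and backward outcome weighted learning (Zhao et al., 2015), solve one single-stage problem at a time, starting from the last stage. Without constraints, Bellman's principle guarantees that this loses nothing.

In diseases such as type 2 diabetes, the more effective treatment also causes more acute adverse events. Wang et al. (2018) bounded the expected risk of a single decision. Liu et al. (2024a) imposed one such bound at every stage and proposed benefit-risk DTRs (BR-DTRs), a backward recursion in which each stage handles its own constraint. The recursion is modular: a later rule never depends on an earlier threshold. In their analysis of the DURABLE trial, one second-stage rule serves several first-stage thresholds. This property would allow a second-line guideline to stay in place when the tolerance for first-line toxicity is revised.

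Constraints are known to interfere with Bellman's principle (Haviv, 1996). Exact solutions use linear programming or Lagrange multipliers (Altman, 1999; Liu et al., 2024b), or pass a remaining risk allowance forward in time (Chow and Pavone, 2015). Sakaguchi (2025) showed that backward induction over restricted rule classes can be misled by the experimental distribution, and handled budgets by optimizing all stages jointly. In these solutions, later rules may depend on all the constraints. Stagewise acute risks have been regarded as a case that does admit a backward decomposition; see the review in Kim and Jang (2026). We know of no earlier bound on what such a decomposition can achieve.

Our criterion comes from competitive analysis. Papadimitriou and Yannakakis (1993) used a similar ratio for linear programs solved by agents who each see some of the constraints. We also borrow three devices: randomly shifted geometric grids (Chrobak et al., 2008), random selection of a scale (Awerbuch et al., 1994), and prices set to a fraction of the optimum (Kleinberg and Weinberg, 2012). The difficulty here is that several stages, each knowing different thresholds, must use the same scale for one patient.

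We make two contributions. First, we determine the price of backward decomposition up to constants for each fixed horizon, and show that it is exponentially smaller than the price of forward decomposition. The lower bounds hold with the population known, so they apply to every pseudo-outcome, surrogate loss and sample size. Second, we show that the multistage consistency claim for BR-DTRs fails, and we give a sharp guarantee for its recalibrated version.

Section 2 defines the problem and constructs a safe backward procedure. Section 3 states the results, Section 4 works out an example, and Section 5 discusses limitations. The proofs are in the appendices.

## 2. Method

### 2.1 DTRs under stagewise risk budgets

At stage $t=1,\dots,T$, a patient with history $H_t$ receives $A_t\in\{-1,+1\}$ and has a bounded reward $Y_t$ and a bounded risk $R_t$. The history contains all earlier data. Write $Y=\sum_tY_t$ and $I_t=\mathbb I(A_t=1)$. We say that the patient is *treated* when $A_t=1$, the aggressive option. Let
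$$c_t(h)=E[R_t\mid H_t=h,A_t=1]-E[R_t\mid H_t=h,A_t=-1].$$

**Assumption 1 (Identification).** Consistency, sequential randomization and positivity hold.

**Assumption 2 (Acute Risk).** The potential risks satisfy $R_t(\bar a_t)=R_t(a_t)$.

**Assumption 3 (Signs).** $Y\ge0$, and $c_t\ge0$ for every $t$.

A *model* is a distribution satisfying these assumptions. To allow randomization, each patient receives an independent random *seed*, visible at all stages, which may have countably many independent components. A *node* at stage $t$ is a pair $x$ consisting of a seed and a history $h_t$. A regimen $d=(d_1,\dots,d_T)$ assigns an option to every node, and $E^d$ denotes expectation under $d$.

By Assumption 2, following $d$ before stage $t$ and then giving $-1$ yields mean risk $E[R_t(-1)]$, whatever $d$ is. Hence
$$E^d[R_t]=E[R_t(-1)]+C_t(d),\qquad C_t(d)=E^d[c_t(H_t)I_t].$$
The constraint $E^d[R_t]\le\tau_t$ therefore reads $C_t(d)\le b_t$, with *budget* $b_t=\tau_t-E[R_t(-1)]$. We take $b_t>0$ and call $d$ *feasible* for $b=(b_1,\dots,b_T)$ if it meets all $T$ constraints. Define
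$$V(d)=E^d[Y],\qquad V^*(b)=\sup\{V(d):d\text{ is feasible for }b\}.$$

### 2.2 Backward procedures and their price

A *menu* is a set $\mathcal B=\mathcal B_1\times\cdots\times\mathcal B_T$, where each $\mathcal B_t$ contains at most $m$ positive budgets. A *procedure* assigns a regimen $d^b$ to each $b\in\mathcal B$. Write $b_{s:t}=(b_s,\dots,b_t)$. The procedure is

- *safe* if every $d^b$ is feasible for $b$;
- *backward* if each rule $d_t^b$ depends on $b$ only through $b_{t:T}$;
- *forward* if each rule $d_t^b$ depends on $b$ only through $b_{1:t}$.

The procedure may depend on the model and the menu in any way. In particular, BR-DTRs is a backward procedure.

The **price of backward induction**, $\Pi(T,m)$, is the infimum of all $\Gamma$ such that every model and menu admit a safe backward procedure with
$$V^*(b)\le\Gamma\,V(d^b)\quad\text{for all }b\in\mathcal B.$$
We define $\Pi_{\rm fwd}(T,m)$ in the same way for forward procedures.

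### 2.3 Constructing a safe backward procedure

A good regimen can be obtained by charging for risk at a rate proportional to the optimal value. Later stages do not know that value, because it depends on earlier budgets. We give each later stage a short window of candidate rates and use the seed to select among them. A patient is treated only if no later stage could select a different rate.

Let $K=m^{T-1}$, let $w$ be the least positive integer with
$$w^{w-1}\ge4T^2K,\tag{1}$$
and put $\rho=1/(2T^2w)$. We build one component for each possible stage $s$ of first treatment. Different components use independent seeds.

Fix $s$ and define
$$Y^{(s)}=Y\,\mathbb I(\text{the first treatment occurs at stage }s),\qquad V_s(d)=E^d[Y^{(s)}].$$
Let $v_s(b)$ be the supremum of $V_s$ over regimens feasible for $b$. A regimen can be stopped whenever it is about to treat before stage $s$, without lowering $V_s$ or raising any risk (Lemma 4). Thus $v_s(b)$ depends only on $b_{s:T}$.

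Any regimen becomes feasible when applied to a small enough random fraction of patients. So $v_s$ is either identically zero, in which case component $s$ never treats, or everywhere positive. In the latter case choose, as functions of $b_{s:T}$, a feasible *reference regimen* $\sigma^b$ and an integer *level* $\ell(b)$ with
$$V_s(\sigma^b)\ge\tfrac78v_s(b),\qquad w^{\ell(b)}\le\frac{v_s(b)}{4T}<w^{\ell(b)+1}.\tag{2}$$

A node or trajectory *follows* a regimen if its recorded treatments are those the regimen prescribes. The regimen *treats* a node if the node follows it and is assigned $+1$. For a node $x$ at stage $r\ge s$ and a stage $t>r$, define
$$\beta_t(x)=\min\{\ell(b'):b'\in\mathcal B,\ b'_{t:T}=b_{t:T},\ \sigma^{b'}\text{ treats }x\}.$$
The *window* is $J_t(x)=\{\beta_t(x),\dots,\beta_t(x)+w-1\}$, taken to be empty if there is no such $b'$. It depends on $b$ only through $b_{t:T}$.

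Using a new seed component, draw $\Lambda\subset\mathbb Z$ by including each integer independently with probability $\rho$. A node $x$ at stage $t$ receives a *label* $\kappa(x)$ in just two cases.

1. If $t=s$, there was no earlier treatment, and $\ell(b)\in\Lambda$, then $\kappa(x)=\ell(b)$.
2. If $t>s$, the first treatment was at stage $s$, the latest treatment was at node $x'$, and $J_t(x')\cap\Lambda\ne\emptyset$, then $\kappa(x)=\min(J_t(x')\cap\Lambda)$.

The node $x$ is *open* if it has a label and
$$J_{t'}(x)\cap\Lambda\subseteq\{\kappa(x)\}\quad\text{for all }t'>t.\tag{3}$$
Finally, write $L(d)=\sum_tC_t(d)/b_t$.

> **Algorithm 1: Safe backward induction**
>
> **For** each $s=1,\dots,T$:
>
> 1. Build $\tilde d$ for $t=T,\dots,1$. At a node that is not open, give $-1$. At an open node $x$, give the option $a$ maximizing
> $$E\Big[Y^{(s)}-w^{\kappa(x)}\sum_{j\ge t}c_j(H_j)I_j/b_j\ \Big|\ x,\ A_t=a\Big],$$
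> where later treatments follow the rules already built. Break ties toward $-1$.
> 2. Obtain $d^{(s)}$ from $\tilde d$ by retaining each stage-$s$ treatment with probability $\theta=\min\{1,1/(TL(\tilde d))\}$.
>
> **Output:** At stage $t$, use $d_t^{(t)}$ for a patient not yet treated, and $d_t^{(s)}$ for a patient first treated at stage $s<t$.

## 3. Theoretical Properties

Our main result shows a change of behavior between two and three stages. All logarithms are natural unless a base is shown.

**Theorem 1.** *Let $m\ge2$ and $K=m^{T-1}$.*

*(a) For two stages, $2\le\Pi(2,m)\le1+4\log2<3.78$.*

*(b) There are universal constants $k_1,k_2>0$ such that, for every $T\ge3$,*
$$\max\Big\{T,\ k_1\frac{\log K}{\log\log K}\Big\}\ \le\ \Pi(T,m)\ \le\ k_2T^2\frac{\log K}{\log\log K}.$$
*Algorithm 1 attains the upper bound. It is a safe backward procedure satisfying $V^*(b)\le11T^2w\,V(d^b)$.*

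Thus no backward procedure is exact in general, even with two stages. With three stages, none secures a fixed fraction of the optimum over all menus. When $T=2$, the budgets hidden from the last rule are totally ordered. When $T\ge3$, many incomparable budget vectors can admit disjoint groups of patients, while a larger vector admits all those groups together. The last rule cannot tell how many groups will share its budget.

The next result shows that the backward order is nevertheless far better than the forward order.

**Theorem 2.** *For all $T,m\ge2$, $\Pi_{\rm fwd}(T,m)=m^{T-1}$.*

With two candidate thresholds per stage, the forward price is $2^{T-1}$, while the backward price is $O(T^3/\log T)$.

We now return to the particular recursion of Liu et al. (2024a). Let $Q_t^d(x,a)$ be the mean of $Y$ when $a$ is given at node $x$ and $d$ is followed afterwards. Call $d$ an *index regimen* with multipliers $\lambda\in[0,\infty)^T$ if
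$$d_t(x)\in\arg\max_a\{Q_t^d(x,a)-\lambda_tc_t(h_t)\mathbb I(a=1)\}\quad\text{at every node.}\tag{4}$$
Each step of the BR-DTRs recursion is a Neyman–Pearson problem. Its population output therefore has the form (4), whatever randomization probabilities and nominal budgets are supplied.

Call an index regimen *calibrated* for $b$ if $C_t(d)\le b_t$ for all $t$, with equality whenever $\lambda_t>0$. Each multiplier is then set on the patient population that the regimen itself produces. Calibration uses all the budgets, so it is not a backward procedure.

**Theorem 3.** *(a) Every index regimen calibrated for $b$ satisfies $V^*(b)\le T\,V(d)$. One exists whenever the histories take finitely many values.*

*(b) For every $T$ and $\epsilon>0$, there are a finite model with $R_t=I_t$ and a budget vector $b$ for which every feasible index regimen satisfies*
$$V(d)\le\frac{1+T\epsilon}{T}\,V^*(b).$$
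*In this model, each patient's reward is within $T\epsilon$ of a reward that depends on the treatment at only one stage.*

Hence arbitrarily small delayed effects can cost the full factor $T$, and no change of trial design or nominal thresholds recovers the loss.

**Remark 1.** The results also have a version that is invariant to shifts of $Y$. Let $V_\emptyset$ be the value of never treating. Let $\gamma_t(h)$ be the effect on mean reward of treating at $h$ when no later treatment is given. Telescoping gives $V(d)-V_\emptyset=E^d[\sum_t\gamma_t(H_t)I_t]$ (Robins, 2004). If $\gamma_t\ge0$, we may use this sum as the reward, and the upper bounds apply to the gain $V(d)-V_\emptyset$. All our lower-bound models have $\gamma_t\ge0$ and $V_\emptyset=0$.

**Remark 2.** If $c_t\le1$ and budgets range over $[\epsilon,1]$, rounding them down to powers of two loses at most a factor 2. Up to that factor, the upper bounds of Theorem 1 hold with $m=1+\lceil\log_2(1/\epsilon)\rceil$.

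## 4. Numerical Study

We evaluate the original recursion in a two-stage model where everything is available in closed form. Let $X_1,X_2$ be independent and uniform on $(0,1)$, with $X_t$ first observed at stage $t$. The trial assigns treatments by fair coins, and
$$Y_1=I_1X_1,\qquad Y_2=I_2(I_1+X_2),\qquad R_t=1+I_t.$$
Take $b_2=1/2$ and $0<b_1<1$.

In the trial, the second-stage reward contrast $I_1+X_2$ is uniform on $(0,2)$. The recursion treats its upper half, which gives the rule $A_2=A_1$. The first-stage contrast is then $X_1+3/2$, and the recursion treats when $X_1>1-b_1$.

Both risk contrasts equal 1, and both reward contrasts are positive with constant densities on their supports. Both thresholds lie strictly between the minimal and maximal risks. So the hypotheses of the Fisher consistency theorem of Liu et al. (2024a) hold. Yet the deployed regimen has $C_2=b_1$, and its value is $5b_1/2-b_1^2/2$.

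The optimal regimen uses the same first rule and then treats the upper half of the contrast distribution *induced by that rule*. Table 1 compares the two.

**Table 1.** Population performance with $b_2=0.5$.

| $b_1$ | Value of BR-DTRs | $C_2$ under BR-DTRs | Feasible | $V^*(b)$ |
|---|---|---|---|---|
| 0.10 | 0.245 | 0.10 | yes | 0.556 |
| 0.25 | 0.594 | 0.25 | yes | 0.802 |
| 0.50 | 1.125 | 0.50 | yes | 1.125 |
| 0.75 | 1.594 | 0.75 | no | 1.302 |
| 0.90 | 1.845 | 0.90 | no | 1.356 |

The discrepancy comes from identity (1) of Liu et al. (2024a), which replaces the risk of a regimen by a one-stage weighted mean in the trial. Acute risk removes the effect of earlier treatments on $R_t(a)$ for fixed $a$. Those treatments still affect $H_t$, and hence which $a$ is chosen.

The recursion does not solve their reformulated problem (2) either. Treating at stage 2 exactly when $A_1=d_1(X_1)$ meets the trial-based constraint and has a larger value. Their single-stage result is unaffected by this example.

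## 5. Discussion

Acute risk does not make the stagewise constrained problem decompose. Keeping later rules independent of earlier thresholds costs a constant factor for two stages and an unbounded factor from three stages on. When all thresholds are known, the exact Lagrangian approach avoids this cost by charging each decision for later risks and choosing the multipliers jointly.

Our results have several limitations. They concern the population problem, and Algorithm 1 is meant to establish what is attainable: it leaves most patients on the conservative option and is not proposed for clinical use. We have not determined the exact two-stage constant, and a factor of order $T^2$ separates the bounds in Theorem 1(b). Finally, our upper bounds use Assumption 3. They do not cover gains over never treating when an interrupted course does harm, or settings in which the safer option changes with the history.

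## Appendix A: Proof of Theorem 1

### A.1 A preliminary lemma

To *stop* a regimen at a node means to give $-1$ there and at all later stages.

**Lemma 4.** *(i) If every stage-$t$ node treated by $d$ is treated by at least one of $d^1,\dots,d^k$, then $C_t(d)\le\sum_iC_t(d^i)$. In particular, stopping never increases any $C_t$.*

*(ii) If every trajectory in an event $\mathcal E$ that follows $d$ also follows $d'$, then $E^{d'}[Y\mathbb I_{\mathcal E}]\ge E^d[Y\mathbb I_{\mathcal E}]$.*

**Proof.** By Assumption 1, every bounded function $f$ of the seed and the data through stage $t$ satisfies
$$E^d[f]=E\Big[\frac{f\,\mathbb I(\text{the data through stage }t\text{ follow }d)}{\prod_{j\le t}p(A_j\mid H_j)}\Big].$$
Both claims follow by comparing indicators, since $c_t$ and $Y$ are nonnegative. ∎

### A.2 Upper bound for $T=2$

Fix $b_2$ and $\epsilon\in(0,1/2)$. Define
$$v_0=\sup\{E^d[Y(1-I_1)]:C_2(d)\le b_2\},\qquad F(\alpha)=\sup\{E^d[YI_1]:d\text{ is feasible for }(\alpha,b_2)\}.$$
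Then $V^*(b)\le v_0+F(b_1)$.

Take a near-maximizer for $v_0$ and stop it whenever it is about to treat at stage 1. This gives a regimen $d^0$ that is feasible for every $b_1$ and has $V(d^0)\ge(1-\epsilon)v_0$. As in Section 2.3, $F$ is identically zero or everywhere positive, and only the second case needs proof.

**Step 1. An overlap inequality.** Put $G=(1-\epsilon)F$. For each $\alpha\in\mathcal B_1$, choose $\sigma^\alpha$ feasible for $(\alpha,b_2)$ with $E^{\sigma^\alpha}[YI_1]=G(\alpha)$. Equality can be arranged by stopping a random fraction of patients. Let $D_\alpha$ be the event that $\sigma^\alpha$ treats the patient's first node. For all $\alpha,\alpha'$,
$$E^{\sigma^{\alpha'}}[YI_1\mathbb I_{D_\alpha}]\le F(\alpha).\tag{5}$$
Indeed, by Lemma 4, following $\sigma^{\alpha'}$ on $D_\alpha$ and never treating elsewhere is feasible for $(\alpha,b_2)$.

**Step 2. The procedure.** Draw independent uniform seeds $\xi$ and $(W_i)_{i\in\mathbb Z}$, and put $y_i=4^{i+\xi}$. When $y_i\le\max_{\mathcal B_1}G$, let $\alpha_i$ be the least $\alpha\in\mathcal B_1$ with $G(\alpha)\ge y_i$. Such an index $i$ *claims* the patient if $D_{\alpha_i}$ occurs and $W_i\le y_i/G(\alpha_i)$.

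By the Borel–Cantelli lemma, only finitely many indices claim the patient. Let $i^*$ be the least of them, if there is one. Let $k$ be the largest index with $y_k\le G(b_1)$.

At stage 1, treat exactly when $i^*=k$. At stage 2, use $\sigma_2^{\alpha_{i^*}}$ if $A_1=1$ and $i^*$ exists, and give $-1$ otherwise. The second rule does not involve $b_1$. Given $\xi$, the regimen is a stopped version of $\sigma^{\alpha_k}$. It is feasible because $\alpha_k\le b_1$.

**Step 3. The value.** Condition on $\xi$. Under $\sigma^{\alpha_k}$, patients claimed by $k$ contribute exactly $y_k$ to the mean of $YI_1$. By (5), patients claimed by $i<k$ contribute at most $y_i/(1-\epsilon)$. Since $\sum_{i<k}y_i=y_k/3$, the value is at least
$$y_k\Big(1-\frac1{3(1-\epsilon)}\Big).$$
The variable $\log_4(G(b_1)/y_k)$ is uniform on $(0,1)$, so $E[y_k]=3G(b_1)/(8\log2)$. As $\epsilon\to0$, the guaranteed fraction of $F(b_1)$ tends to $1/(4\log2)$.

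Use $d^0$ with probability $1/(1+4\log2)$ and this procedure otherwise. The mixture is safe and backward, and it shows that $\Pi(2,m)\le1+4\log2$. ∎

### A.3 Upper bound for general $T$

Algorithm 1 is a backward procedure. At stage $t$, the labels, condition (3) and the maximization involve only $b_{t:T}$. The quantities $\ell(b)$ and $\theta$ depend on $b_{s:T}$ and enter only the stage-$s$ rule.

In Steps 1–4, fix $b$ and a component $s$ with $v=v_s(b)>0$, and write $\ell=\ell(b)$.

**Step 1. The windows cover most of the value.** Consider a trajectory that follows $\sigma^b$ and is treated at nodes $x_1,\dots,x_k$, at stages $s=r_1<\dots<r_k$. Call it *good* if $\ell\in J_{r_{i+1}}(x_i)$ for every $i<k$. This property does not involve $\Lambda$.

**Lemma 5.** $E^{\sigma^b}[Y^{(s)}\mathbb I(\text{good})]\ge3v/4$.

**Proof.** Suppose that the trajectory fails the condition at $i$, and put $(r,t)=(r_i,r_{i+1})$. Since $b'=b$ is allowed in the definition of $\beta_t(x_i)$, we have $\beta_t(x_i)\le\ell$. Failure therefore forces $\beta_t(x_i)\le\ell-w$.

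Hence there is $b'$ with $b'_{t:T}=b_{t:T}$ and $\ell(b')\le\ell-w$ such that the trajectory lies in
$$\mathcal E_{r,t,b'}=\{\sigma^{b'}\text{ treats the stage-}r\text{ node, and }I_j=0\text{ for }r<j<t\}.$$

Fix such a triple $(r,t,b')$. Let $\sigma$ be $\sigma^b$ stopped at the first stage $j$ where either

- $j\le r$ and the rules $\sigma_j^b$ and $\sigma_j^{b'}$ disagree, or
- $r<j<t$ and $\sigma_j^b=+1$.

Through stage $r$, the regimen $\sigma$ treats only nodes treated by $\sigma^{b'}$. It never treats strictly between $r$ and $t$. For $j\ge t$, it has $C_j(\sigma)\le C_j(\sigma^b)\le b_j=b'_j$. By Lemma 4(i), $\sigma$ is feasible for $b'$.

Every trajectory in $\mathcal E_{r,t,b'}$ that follows $\sigma^b$ also follows $\sigma$. Lemma 4(ii) and (2) give
$$E^{\sigma^b}[Y^{(s)}\mathbb I_{\mathcal E_{r,t,b'}}]\le v_s(b')<4Tw^{\ell-w+1}\le w^{1-w}v.$$
There are at most $T^2K/2$ triples. By (1), their total contribution is at most $v/8$. The lemma follows from $V_s(\sigma^b)\ge7v/8$. ∎

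**Step 2. All stages use the same rate.** Call a node *admissible* if every earlier treatment in its history was given at an open node. Every admissible node with a label has label $\ell$. At stage $s$ this holds by definition. At a later stage $t$, the latest treated node $x'$ is admissible and open, so it has label $\ell$ by induction. Condition (3) then gives $J_t(x')\cap\Lambda\subseteq\{\ell\}$.

A regimen that treats only open nodes visits only admissible nodes. On those nodes, for each fixed seed, the recursion defining $\tilde d$ is Bellman's recursion for a single objective. Therefore
$$\tilde d\text{ maximizes }V_s(d)-w^\ell L(d)\text{ among regimens that treat only open nodes.}\tag{6}$$

**Step 3. A comparison regimen.** Let $\sigma'$ be $\sigma^b$ stopped when it is first about to treat a node that is not open. If $\ell\notin\Lambda$, it never treats. For every $\Lambda$, it is a stopped version of a feasible regimen. Thus $L(\sigma')\le\rho T$.

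Fix a good trajectory. The windows $J_t(x_i)$ with $t>r_i$ contain at most $wT^2/2$ integers in total. Suppose that $\Lambda$ contains $\ell$ and no other integer from these windows. Then every $x_i$ has label $\ell$ and is open, so the trajectory follows $\sigma'$. This event has probability at least
$$\rho(1-\rho wT^2/2)=3\rho/4.$$
Lemma 5 now gives $V_s(\sigma')\ge9\rho v/16$. By (6) and (2),
$$V_s(\tilde d)-w^\ell L(\tilde d)\ge\frac9{16}\rho v-w^\ell\rho T\ge\frac{\rho v}4.\tag{7}$$

**Step 4. Scaling to the budgets.** In component $s$, a patient not treated at stage $s$ is never treated. The second line of Algorithm 1 therefore multiplies both $V_s$ and $L$ by $\theta$.

If $\theta=1$, then (7) gives $V_s(d^{(s)})\ge\rho v/4$. If $\theta<1$, it gives
$$V_s(d^{(s)})\ge\theta w^\ell L(\tilde d)=w^\ell/T>v/(4T^2w).$$
In both cases,
$$C_t(d^{(s)})\le\frac{b_t}T\ \text{ for all }t,\qquad V_s(d^{(s)})\ge\frac{v_s(b)}{8T^2w}.\tag{8}$$

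**Step 5. Combining the components.** Every node treated by the output $d^b$ is treated by some $d^{(s)}$. So $d^b$ is feasible, by (8) and Lemma 4(i).

Call a component *active* if its level belongs to its set $\Lambda$. An inactive component never starts treatment. Any specified collection of components is entirely inactive with probability at least $1-T\rho\ge3/4$, independently of the other components.

A trajectory that follows $d^{(s)}$ and is first treated at $s$ also follows $d^b$ if all earlier components are inactive. A trajectory with no treatment follows $d^b$ if all components are inactive. These classes of trajectories are disjoint, so
$$V(d^b)\ge\frac34\Big(V_\emptyset+\sum_s\frac{v_s(b)}{8T^2w}\Big).$$
Splitting the value of any feasible regimen by the stage of first treatment gives $V^*(b)\le V_\emptyset+\sum_sv_s(b)$. Hence $V^*(b)\le11T^2w\,V(d^b)$. ∎

### A.4 Lower bounds

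In the models below, the reward is paid at the last stage, and covariates are unaffected by treatment. Assumptions 1–3 hold under fair-coin randomization.

**Lemma 6.** *For $T,m\ge2$, $\Pi(T,m)\ge T$.*

**Proof.** Let the baseline type $X$ be uniform on $\{1,\dots,T\}$. Take $M>1$ and $0<\epsilon<1$. Set $R_t=I_t/\epsilon$ if $t<X$, and $R_t=I_t$ otherwise. Let
$$Y=M^{T-X}\prod_{t\ge X}I_t.$$
Take $\mathcal B_t=\{\epsilon,1\}$ for $t<T$ and $\mathcal B_T=\{1/T\}$. Let $b^k$ have entries $\epsilon$ for $t<k$ and $1$ for $k\le t<T$. Treating type $k$ from stage $k$ onward shows that $V^*(b^k)\ge M^{T-k}/T$.

Fix a safe backward procedure. Its rules at stages $k,\dots,T$ are the same for $b^k$ and $b^1$. Let $g_k$ be the probability that $X=k$ and that these rules would treat the patient at every stage from $k$ on, if untreated before $k$.

For every budget vector, the probability of a treatment before stage $X$ is at most $T\epsilon$. The last constraint for $b^1$ therefore gives $\sum_kg_k\le1/T+T\epsilon$. Choose $k$ with $g_k\le T^{-2}+\epsilon$.

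Under $b^k$, the probability of a treatment before stage $k$ is also at most $T\epsilon$. Separating the types $X=k$, $X>k$ and $X<k$ gives
$$V(d^{b^k})\le M^{T-k}(g_k+T\epsilon)+M^{T-k-1}+M^TT\epsilon.$$
Divide by $M^{T-k}/T$, let $\epsilon\to0$, and then let $M\to\infty$. ∎

**Lemma 7.** *Let $T\ge3$ and $q=\lfloor(T-1)/2\rfloor$. If integers $N\ge2$ and $g\ge1$ satisfy $N^g\le m$ and $N-1\le qg$, then $\Pi(T,m)\ge N/8$.*

**Proof. Step 1. The model.** Let the baseline covariate $X$ be uniform on $\{1,\dots,N^g\}^q$, a set of $n=N^{qg}$ points. An independent covariate $Z$ is first observed in $H_T$. It satisfies
$$P(Z=k)=N^{-k}/2,\qquad k=0,\dots,N-1,$$
and equals a null symbol with the remaining probability.

For $M>1$ and $i\le q$, set
$$R_{2i-1}=M^{X_i}I_{2i-1},\qquad R_{2i}=M^{-X_i}I_{2i}.$$
Set $R_t=I_t$ for $t>2q$. The reward is zero when $Z$ is null, and otherwise
$$Y=(N/2)^ZI_T\prod_{t\le2q}I_t.$$
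Each stage after $2q$ has the single budget $1/(2n)$. To an integer box $B=\prod_i[l_i,u_i]$, associate the budgets $b_{2i-1}=M^{u_i}$ and $b_{2i}=M^{-l_i}$. This requires at most $m$ budgets per stage.

For each $\ell=0,\dots,N-1$, partition the range of $X$ into boxes with $N^\ell$ points. This is possible because $\ell\le qg$. Given such a box $B$, treat its patients at stages $1,\dots,2q$, and treat them at stage $T$ exactly when $Z=\ell$. This regimen is feasible for the associated budgets, so
$$V^*(b)\ge b_T(N/2)^\ell.\tag{9}$$

**Step 2. The value of a backward procedure.** Fix a safe backward procedure. Its rules after stage $2q$ do not vary with $b$. Call a patient *prepared* if treated at all of stages $1,\dots,2q$.

Let $\nu$ be the least $k$ such that the patient, if prepared and with $Z=k$, would be treated at stage $T$. Put $\nu=\infty$ if there is no such $k$. Then $\nu$ is a function of the seed and $X$ that does not depend on $b$.

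Under the budgets of a box $B$ with $N^\ell$ points, put $z_k=P(X\in B,\ \nu=k,\ \text{prepared})$. The covariate $Z$ is independent of these events. The last constraint and the size of $B$ give
$$\sum_kz_kN^{-k}\le2b_T,\qquad z_k\le2b_TN^\ell P(\nu=k\mid X\in B).\tag{10}$$
A prepared patient with $\nu=k$ has mean reward at most $\sum_{j\ge k}2^{-j-1}\le2^{-k}$. The first $2q$ constraints give $P(X\notin B,\ \text{prepared})\le2q/M$. Hence
$$V(d^b)\le\sum_kz_k2^{-k}+2q/M.$$
Use the first inequality of (10) for $k<\ell$ and the second for $k\ge\ell$. With (9), this yields
$$\frac{V(d^b)}{V^*(b)}\le\frac4N+2\sum_{k\ge\ell}2^{\ell-k}P(\nu=k\mid X\in B)+\frac{4qn}M.$$

**Step 3. Averaging.** Average over the boxes in partition $\ell$, and then over the $N$ values of $\ell$. The middle term averages to
$$\frac2N\sum_{k=0}^{N-1}P(\nu=k)\sum_{\ell\le k}2^{\ell-k}\le\frac4N.$$
So some budget vector has ratio at most $8/N+4qn/M$. Let $M\to\infty$. ∎

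### A.5 Completing the proof of Theorem 1

Part (a) follows from Section A.2 and Lemma 6.

For part (b), note that $K\ge\max\{4,T\}$, and write $\omega=\log K/\log\log K$. Since $4T^2K\le K^4$, definition (1) gives $w=O(\omega)$ with a universal constant. The upper bound follows from Section A.3.

Lemma 6 gives $\Pi(T,m)\ge T$. By decreasing $k_1$, we may assume that $K$ exceeds any fixed constant. If $m\le\log K$, then $\omega\le T$ and the lower bound follows.

Otherwise, take $N=\lfloor\omega/6\rfloor$, so that $2\le N\le\log K<m$, and take $g=\lfloor\log m/\log N\rfloor$. Then
$$g\ge\frac{\log m}{2\log\log K},\qquad q\ge\frac{T-1}3,$$
so $qg\ge\omega/6\ge N$. Lemma 7 gives $\Pi(T,m)\ge\lfloor\omega/6\rfloor/8$. ∎

## Appendix B: Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

For the upper bound, use the seed to draw $\hat b$ uniformly from $\mathcal B_2\times\cdots\times\mathcal B_T$. Follow a near-optimal feasible regimen for $(b_1,\hat b)$, and stop it at the first stage with $\hat b_t\ne b_t$. This procedure is forward, and it is safe by Lemma 4. The entire guess is correct with probability at least $1/K$. Thus $\Pi_{\rm fwd}\le K$.

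For the lower bound, let the baseline covariate $X=(X_2,\dots,X_T)$ be uniform on $\{1,\dots,m\}^{T-1}$, and write $|X|=\sum_tX_t$. For $M,D>1$, set
$$R_1=I_1,\qquad R_t=M^{X_t}I_t\ \ (t\ge2),\qquad Y=D^{|X|}\prod_tI_t.$$
Take $\mathcal B_1=\{1/K\}$ and $\mathcal B_t=\{M,\dots,M^m\}$ for $t\ge2$.

A safe forward procedure has only one first-stage rule. So some type $j$ satisfies $P(X=j,I_1=1)\le K^{-2}$. For the budgets $b_t=M^{j_t}$, treating type $j$ throughout shows that $V^*(b)\ge D^{|j|}/K$.

Every other type either has $|X|<|j|$ or has $X_t>j_t$ for some $t$. The probability of being of the latter kind and completing treatment is at most $T/M$. Therefore
$$V(d^b)\le D^{|j|}K^{-2}+D^{|j|-1}+D^{mT}T/M.$$
Let $M\to\infty$ and then $D\to\infty$. ∎

### B.2 Proof of Theorem 3

**Step 1. The guarantee.** For any index regimen $d$, (4) and $Y\ge0$ give
$$\lambda_tC_t(d)\le E^d[Q_t^d(x_t,A_t)-Q_t^d(x_t,-1)]\le V(d),\tag{11}$$
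where $x_t$ is the stage-$t$ node.

Suppose that $d$ is calibrated and $\pi$ is feasible. Replacing the rules of $d$ by those of $\pi$ one stage at a time gives the usual performance-difference identity (Kakade and Langford, 2002). Together with (4), it yields
$$\begin{aligned}V(\pi)-V(d)&=\sum_tE^\pi\big[Q_t^d(x_t,A_t)-Q_t^d(x_t,d_t(x_t))\big]\\&\le\sum_t\lambda_tE^\pi\big[c_t(H_t)\{I_t-\mathbb I(d_t(x_t)=1)\}\big].\end{aligned}$$
The first summand is $\lambda_1\{C_1(\pi)-C_1(d)\}\le0$. Each later summand is at most $\lambda_tb_t=\lambda_tC_t(d)\le V(d)$. Hence $V(\pi)\le TV(d)$.

**Step 2. Existence.** In a finite model there are finitely many nonrandomized regimens. Let $\mathcal D(\lambda)$ be the set of those satisfying (4). It is nonempty by backward induction. Its graph is closed because, for fixed $d$, (4) is a system of weak linear inequalities in $\lambda$. A mixture over $\mathcal D(\lambda)$, drawn by the seed, is again an index regimen.

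Choose $\bar\lambda>\|Y\|_\infty/\min_tb_t$. For $\lambda\in[0,\bar\lambda]^T$ and a mixture $\mu$ of nonrandomized regimens, consider the correspondence
$$(\lambda,\mu)\mapsto\Big(\arg\max_{\lambda'\in[0,\bar\lambda]^T}\sum_t\lambda'_t\{C_t(\mu)-b_t\}\Big)\times\{\text{mixtures over }\mathcal D(\lambda)\}.$$
It acts on a compact convex set, has a closed graph, and has nonempty convex values. Kakutani's theorem gives a fixed point.

At that point, $C_t(\mu)>b_t$ would force $\lambda_t=\bar\lambda$, contradicting (11). Also, $C_t(\mu)<b_t$ forces $\lambda_t=0$. So $\mu$ is calibrated, which proves (a).

**Step 3. Sharpness.** Let the baseline type be a uniformly chosen nonempty set $S\subseteq\{1,\dots,T\}$. Let every budget equal $b_0=1/\{2(2^T-1)\}$, which is half the probability of one type. Set
$$R_t=I_t,\qquad Y=I_{\max S}\Big(1+\epsilon|S|\prod_{t\in S}I_t\Big),\qquad y_S=1+\epsilon|S|.$$
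Treating half of each type $\{t\}$ at stage $t$ shows that $V^*(b)\ge Tb_0$.

Let $d$ be a feasible index regimen. Then $\lambda_t\ge1+\epsilon$ for every $t$, since otherwise all patients of type $\{t\}$ would be treated at stage $t$.

Say that a patient *completes* if treated at every stage in $S$. A patient who has missed an earlier stage of $S$ has reward contrast 1 at stage $\max S$ and is not treated there. So, under $d$ and its continuations, the reward is $y_S$ for those who complete and zero for the others.

Call $S$ *served* if its patients complete with positive probability. We use two facts.

- If $S$ is served, then $\lambda_t\le y_S$ for all $t\in S$, because no reward contrast for this type exceeds $y_S$.
- If $\lambda_t<y_S$ for all $t\in S$, then backward induction over $S$ shows that every patient of type $S$ completes. This violates the budgets.

Suppose that two served sets $S,S'$ are not nested. Then $y_{S\cup S'}>\max\{y_S,y_{S'}\}$. The first fact gives $\lambda_t<y_{S\cup S'}$ for all $t\in S\cup S'$, and the second gives a contradiction.

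The served sets therefore form a chain and share a common stage. The constraint at that stage limits the probability of completion to $b_0$. Hence $V(d)\le(1+T\epsilon)b_0$, which proves (b). ∎

## References

Altman, E. (1999). *Constrained Markov Decision Processes*. Chapman & Hall/CRC.

Awerbuch, B., Bartal, Y., Fiat, A., and Rosén, A. (1994). Competitive non-preemptive call control. *Proceedings of SODA*.

Chow, Y., and Pavone, M. (2015). A time consistent formulation of risk constrained stochastic optimal control. arXiv:1503.07461.

Chrobak, M., Kenyon, C., Noga, J., and Young, N. E. (2008). Incremental medians via online bidding. *Algorithmica*, 50.

Haviv, M. (1996). On constrained Markov decision processes. *Operations Research Letters*, 19.

Kakade, S., and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proceedings of ICML*.

Kim, M., and Jang, B. (2026). Chance-constrained selection of sequential intervention strategies from counterfactual estimates. arXiv:2608.13209.

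Kleinberg, R., and Weinberg, S. M. (2012). Matroid prophet inequalities. *Proceedings of STOC*.

Liu, M., Wang, Y., Fu, H., and Zeng, D. (2024a). Learning optimal dynamic treatment regimens subject to stagewise risk controls. *Journal of Machine Learning Research*, 25. arXiv:2212.12501.

Liu, M., Wang, Y., Fu, H., and Zeng, D. (2024b). Controlling cumulative adverse risk in learning optimal dynamic treatment regimens. *Journal of the American Statistical Association*, 119.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *Journal of the Royal Statistical Society, Series B*, 65.

Papadimitriou, C. H., and Yannakakis, M. (1993). Linear programming without the matrix. *Proceedings of STOC*.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*.

Sakaguchi, S. (2025). Estimation of optimal dynamic treatment assignment rules under policy constraints. *Quantitative Economics*. arXiv:2106.05031.

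Wang, Y., Fu, H., and Zeng, D. (2018). Learning optimal personalized treatment rules in consideration of benefit and risk. *Journal of the American Statistical Association*, 113.

Zhao, Y.-Q., Zeng, D., Laber, E. B., and Kosorok, M. R. (2015). New statistical learning methods for estimating optimal dynamic treatment regimes. *Journal of the American Statistical Association*, 110.
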